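# SHARP SAMPLE SIZE CONSTANTS FOR FIXED RADIUS CONFIDENCE REGIONS IN GENERAL NORMS UNDER A MOMENT BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given i.i.d. random vectors in a finite dimensional normed space, we seek a ball of prescribed radius $\varepsilon$ that contains their mean with probability at least $1-\delta$. Suppose only that every linear functional of norm one has variance at most a known $\sigma^2$. For each fixed $\varepsilon\le\sigma$, we prove that the least fixed sample size is asymptotic to $2\log(1/\delta)/\log(1+\varepsilon^2/\sigma^2)$ as $\delta\to0$, in every dimension and for every norm. This follows from a finite sample bound in which the geometry enters only through the expected error of the sample mean. A two-stage algorithm needs strictly fewer samples on average, and its constant is the best one valid in all dimensions. Under a moment bound of order $1<p<2$, the geometry does change the constant. We find its worst value over all norms, as $\delta\to0$ and then $\varepsilon\to0$, and show that it exceeds the scalar value.

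## 1 INTRODUCTION AND LITERATURE REVIEW

Deep, Bassamboo, Juneja, and Zeevi (2022) found the optimal sample size of a stable fixed-width confidence interval in a single parameter exponential family, with the width fixed and $\delta\to0$. They suggested two further directions: distributions known only through a moment bound, and confidence regions for vectors. We study the two together.

The combination creates a geometric obstacle. Intervals of half-width $w$ for all projections confine the mean to a set of diameter $2w$. In a general norm, covering such a set can require a ball of radius almost $2w$. Under a variance bound this quadruples the sample size. We ask three questions.

a) Is any part of this loss necessary under a variance bound?

b) Does the answer change when the variance may be infinite?

c) How much does sequential sampling save in the worst case?

For (a), no part of the loss is necessary. Given $\sigma$ and $\varepsilon\le\sigma$, our algorithm returns a ball of radius $\varepsilon$ from $n$ samples. The ball covers the mean $\mu$ with probability at least $1-\delta$ whenever

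$$\varepsilon\ \ge\ \sigma\sqrt{\delta^{-2/n}-1}+C\Big(\mathbb E\|\bar X_n-\mu\|+\frac{\varepsilon}{\sqrt n}\Big).\tag{1}$$

Here $\bar X_n$ is the sample mean and $C$ is an absolute constant. The first term has coefficient one and gives the exact error exponent in every norm. When $\log(1/\delta)=o(n)$, it is asymptotic to the Gaussian deviation $\sigma\sqrt{2\log(1/\delta)/n}$.

For (b), part of the loss is necessary for every moment order $p\in(1,2)$. We compute the worst constant over all norms, as $\delta\to0$ and then $\varepsilon\to0$. At $p=3/2$, some norms require more than twice the scalar sample size, even with sequential sampling.

For (c), under a variance bound and for any fixed $\varepsilon>0$, we find the smallest constant in the worst-case expected sample size, as $\delta\to0$, that holds for all norms. Two stages attain it, and no fixed sample size does.

**Related work.** On the real line, the Gaussian constant is due to Catoni (2012), and to Lee and Valiant (2022a) when the variance is unknown. Scalar moment classes are studied further by Bhatt, Fang, Li, and Samorodnitsky (2022), Deep, Bassamboo, and Juneja (2025), and van Parys and Zwart (2026). We claim no novelty for the scalar fixed sample results.

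In Euclidean space, combining the directional estimates of Catoni and Giulini (2017) loses Jung's factor $\sqrt{2d/(d+1)}$. Gupta, Hopkins, and Price (2024) reduced this factor slightly and left its optimal value open. Lee and Valiant (2022b) obtained the sharp constant in very high dimension, where the deviation term is negligible.

For general norms, Lugosi and Mendelson (2019) and Depersin and Lecué (2022) give bounds like (1) with a constant factor lost on the deviation term. Bartl and Mendelson (2025) and Aden-Ali et al. (2026) study the dimension-dependent term, which we do not optimize.

Our upper bounds rest on two inequalities. One bounds a geometric mean and lets us test all directions jointly (Lemma 3). The other is a Chernoff bound for a supremum that preserves the exponent (Theorem 6). We credit their ingredients where we state them.

Section 2 sets up the problem. Sections 3 and 4 give the lower bounds and the algorithms. Section 5 evaluates the constants, and Section 6 lists open questions. The proofs are in Section 7, and Section 8 constructs an auxiliary function.

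## 2 PROBLEM DESCRIPTION

Let $\|\cdot\|$ be a norm on $\mathbb R^d$, and let $U$ be the unit ball of the dual norm. Fix $p\in(1,2]$ and $\sigma>0$, both known. Put $q=p/(p-1)$ and $L=\log(1/\delta)$. Let $\mathscr P_p$ be the class of laws of a vector $X$ whose mean $\mu$ satisfies

$$\mathbb E|\langle u,X-\mu\rangle|^p\le\sigma^p\qquad\text{for all }u\in U.$$

For the Euclidean norm and $p=2$, this says that the covariance matrix is at most $\sigma^2I$. We observe i.i.d. copies $X_1,X_2,\dots$ of $X$.

**Definition 1** An algorithm, possibly randomized, consists of a stopping time $\tau$ and a center $\hat\mu$ determined at time $\tau$. It has the **$(\varepsilon,\delta)$-coverage guarantee** if, for every law in $\mathscr P_p$, $\tau$ is almost surely finite and $\mathbb P(\|\hat\mu-\mu\|>\varepsilon)\le\delta$.

Among these algorithms, let $M(\varepsilon,\delta)$ be the least deterministic sample size. Let $N(\varepsilon,\delta)$ be the infimum of $\sup_{\mathscr P_p}\mathbb E[\tau]$. Thus $N\le M$.

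Write

$$e_n=\mathbb E\|\bar X_n-\mu\|+\varepsilon/\sqrt n .$$

An Auerbach basis gives $u_1,\dots,u_d\in U$ with $\|x\|\le\sum_i|\langle u_i,x\rangle|$. Independent centered variables satisfy $\mathbb E|\sum\xi_k|^p\le2\sum\mathbb E|\xi_k|^p$ (von Bahr and Esseen 1965). Hence, throughout $\mathscr P_p$,

$$e_n\le 2d\sigma n^{-1/q}+\varepsilon n^{-1/2}.\tag{2}$$

**Constants for $p=2$.** For $x>0$ define

$$J(x)=\tfrac12\log(1+x^2),\qquad D(x)=2a\tanh a\quad\text{where }x=2\sinh a.$$

We have $J(x)<D(x)<x^2/2$, because

$$J(x)=\int_0^1\frac{sx^2\,ds}{1+(1-s^2)x^2},\qquad D(x)=\int_0^1\frac{sx^2\,ds}{1+s(1-s)x^2}.$$

**Constants for $p<2$.** For $y>0$ let $h(y)=y-1-\log y$ and

$$\Psi(y)=\sup_{t\ne0}\frac{(y-1)t-h(y)}{|t|^p}=\frac{(p-1)^{p-1}}{p^p}\,\frac{|y-1|^p}{h(y)^{p-1}},\qquad\Psi(1)=0.\tag{3}$$

Define

$$c_p=\sup_Y\mathbb E\Psi(Y),\qquad c_p^0=\max_{t>0}\frac{\sqrt{1+t^2}-1}{t^p},\qquad A(c)=q\,(pc)^{1/(p-1)},$$

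where $Y$ ranges over positive, finitely valued variables with $\mathbb EY=1$. Thus $c_p$ is the value at $1$ of the least concave majorant of $\Psi$. It is finite because $\Psi(y)=O(1+y)$.

## 3 LOWER BOUNDS

For a fixed sample size, two distributions on a line suffice.

**Proposition 1** Let $p=2$ and $\varepsilon>0$. In every norm, any center based on $n$ samples satisfies

$$\sup_{\mathscr P_2}\mathbb P(\|\hat\mu-\mu\|>\varepsilon)\ge\tfrac12\exp\{-nJ(\varepsilon/\sigma)-\sqrt n\,\varepsilon/\sigma\}.$$

The next result covers all sequential algorithms and needs no stability assumption. Its change of measure is of the kind used for problems with several correct answers (Degenne and Koolen 2019; Poiani, Bernasconi, and Celli 2025).

**Theorem 2**

**a)** For $p=2$, every norm and every $\varepsilon>0$,
$$\liminf_{\delta\to0}\frac{N(\varepsilon,\delta)}L\ge\frac{2\sigma^2}{\varepsilon^2}.$$

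**b)** For $p=2$, the Euclidean norm, $d\ge2$ and every $\varepsilon>0$,
$$\liminf_{\delta\to0}\frac{N(\varepsilon,\delta)}L\ge\frac1{D\big(\sqrt{d/(d-1)}\;\varepsilon/\sigma\big)}.$$

**c)** For $1<p<2$, the $\ell_q$ norm and $d\ge3$,
$$\liminf_{\varepsilon\to0}\ \liminf_{\delta\to0}\ \Big(\frac\varepsilon\sigma\Big)^q\frac{N(\varepsilon,\delta)}L\ge A(c_p)\big(1-(d-1)^{-1/q}\big)^q.$$

## 4 PROPOSED ASYMPTOTICALLY OPTIMAL ALGORITHMS R1 AND R2

To test a candidate mean in one direction, we also use the moment bounds in the other directions. The tests are built from

$$F(t,v)=b-t+k_1|t|^p+k_2v,\qquad t\in\mathbb R,\ v\ge0.$$

Here $t$ will be one projection of an observation, and $v$ will be an average of $p$-th powers of its projections. The parameters, along with a scale $\lambda$ and a level $g$, are as follows.

*For $p=2$ and $\varepsilon\le\sigma$,* put $r=\varepsilon/\sqrt{\sigma^2+\varepsilon^2}$ and

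$$\alpha=\frac{r-(1-r^2)\operatorname{artanh}r}{r^3}=\sum_{j\ge0}\frac{2r^{2j}}{(2j+1)(2j+3)}.\tag{4}$$

Set

$$b=1-\frac{r^2}2,\quad k_1=\frac\alpha2,\quad k_2=\frac{1-\alpha}2,\quad g=\sqrt{1-r^2},\quad\lambda=\frac{\varepsilon}{\sigma^2+\varepsilon^2}.$$

*For $p<2$ and any $\varepsilon>0$,* take a supporting line at $1$ of the least concave majorant of $\Psi$. This gives

$$\Psi(y)\le k_1y+k_2\ \text{ for all }y>0,\qquad k_1+k_2=c_p.\tag{5}$$

Both coefficients are positive, since $\Psi(y)/y$ has a positive limit at infinity and diverges at zero. Set $b=g=1$ and $\lambda=\big(\varepsilon/(pc_p(\sigma+\varepsilon)^p)\big)^{1/(p-1)}$.

**Lemma 3 (Geometric mean inequality)** With these parameters, $F$ is bounded below by a positive constant depending only on $p$. Every finitely valued $Z$ with $\mathbb EZ=0$ satisfies

$$\mathbb E\log F(Z,\mathbb E|Z|^p)\ge\log g.$$

For $p<2$, the inequality is strict unless $Z=0$.

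For $p=2$, the proof starts from the integral representation of relative entropy used by Nishiyama and Sason (2020). For $p<2$, it uses an analogue of the inequality $e^{t-t^2/6}\le1+t+t^2/3$ of Delyon (2009).

We need a bounded version of $F$. For $T>0$ define

$$H(t)=\min\{|t|^p,\,T^{p-1}|t|\},\qquad G(t,v)=\log\min\{F(t,v),\,2+T+k_1T^p\}.$$

**Lemma 4** There is a $T$, depending only on $p$, such that $\mathbb EG(Z,\mathbb EH(Z))\ge\log g$ for every finitely valued $Z$ with $\mathbb EZ=0$.

Fix this $T$. For $u\in U$ and $|a|\le\varepsilon$, let $z_{u,a}(x)=\lambda(\langle u,x\rangle+a)$. For a finitely supported probability measure $\omega$ on $U\times[-\varepsilon,\varepsilon]$, let

$$\ell_{u,\omega}(x)=G\Big(z_{u,\varepsilon}(x),\ \int H(z_{u',a}(x))\,d\omega(u',a)\Big).$$

**Algorithm R1.** Observe $n$ samples and form

$$\mathscr C_n=\Big\{m\in\mathbb R^d:\ \sup_{u,\omega}\sum_{k=1}^n\ell_{u,\omega}(X_k-m)<n\log g\Big\}.$$

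Among the centers of closed balls of radius $\varepsilon$ that contain $\mathscr C_n$, return the one of least Euclidean length.

**Proposition 5** Such a ball exists for every data set, and the returned center is measurable.

To bound the error probability, we use a general inequality. For a class $\Phi$ of functions and independent fair signs $\xi_k$, write

$$\mathfrak R_n(\Phi)=\mathbb E\sup_{\varphi\in\Phi}\sum_{k=1}^n\xi_k\varphi(X_k).$$

**Theorem 6 (Chernoff bound for a supremum)** Let $X_1,\dots,X_n$ be i.i.d., and let $\Phi$ be a countable, uniformly bounded class of measurable functions. Suppose each $\varphi\in\Phi$ satisfies $\mathbb Ee^{\varphi(X_1)}\le1$ and $\sup\varphi-\inf\varphi\le\log B$. Then

$$\log\mathbb E\exp\Big(\sup_{\varphi\in\Phi}\sum_{k=1}^n\varphi(X_k)\Big)\le2(B+1)\,\mathfrak R_n(\Phi).$$

Analogues are known for Gaussian processes (Vitale 1996) and for the discrete cube (Augeri 2021). Grünwald and Mehta (2019) give a related bound with an additional variance term, which would change our exponent. Our proof uses the rejection sampling coupling from smoothed online learning (Haghtalab, Roughgarden, and Shetty 2021; Block, Dagan, Golowich, and Rakhlin 2022).

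The main result answers question (a).

**Theorem 7 (Optimality of R1 in every norm)** Let $p=2$ and $0<\varepsilon\le\sigma$. There is an absolute constant $C_2$ such that, for every dimension, norm, sample size and law in $\mathscr P_2$, **R1** satisfies

$$\mathbb P(\|\hat\mu-\mu\|>\varepsilon)\le\Big(1+\frac{\varepsilon^2}{\sigma^2}\Big)^{-n/2}\exp(C_2\,n\lambda e_n).\tag{6}$$

This is at most $\delta$ whenever (1) holds with $C=2C_2$. Moreover, in every norm,

$$\lim_{\delta\to0}\frac{M(\varepsilon,\delta)}{\log(1/\delta)}=\frac2{\log(1+\varepsilon^2/\sigma^2)}.$$

**Remark.** In Euclidean space, $\mathbb E\|\bar X_n-\mu\|\le\sigma\sqrt{d/n}$. So when $d\ll L\ll n$, the radius $(1+o(1))\sigma\sqrt{2L/n}$ is attainable, and the factor studied by Gupta, Hopkins, and Price (2024) equals one.

The next theorem answers question (b).

**Theorem 8 (Fewer than two moments)** Let $1<p<2$ and $\varepsilon>0$.

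**a)** There is a constant $C_p$, depending only on $p$, such that in every norm and for every law in $\mathscr P_p$, **R1** satisfies

$$\mathbb P(\|\hat\mu-\mu\|>\varepsilon)\le\exp\Big\{-\frac n{A(c_p)}\Big(\frac\varepsilon{\sigma+\varepsilon}\Big)^q+C_p\,n\lambda e_n\Big\}.$$

Hence $\limsup_{\delta\to0}M(\varepsilon,\delta)/L\le A(c_p)(1+\sigma/\varepsilon)^q$.

**b)** On the real line, the last bound holds with $c_p^0$ in place of $c_p$. Furthermore, $c_p^0<c_p$.

By Theorem 2(c), $A(c_p)$ is therefore the smallest coefficient of $(\sigma/\varepsilon)^qL$ that is valid for all norms, as $\delta\to0$ and then $\varepsilon\to0$. This holds for both fixed and expected sample sizes.

For question (c), let $p=2$ and allow any $\varepsilon>0$. Put $s=\sqrt{\sigma^2+\varepsilon^2/4}$, and let $f$ be the function defined in Section 8.

**Algorithm R2.** Observe $n_1=\lceil(L+2L^{3/4})/D(\varepsilon/\sigma)\rceil$ samples and form

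$$\mathscr C'=\Big\{m:\ \sup_{u\in U}\sum_{k=1}^{n_1}\log f\Big(\frac{\langle u,X_k-m\rangle+\varepsilon/2}s\Big)<L+L^{3/4}\Big\}.$$

If $\mathscr C'$ fits in a closed ball of radius $\varepsilon$, stop and choose the center as in **R1**. Otherwise continue to $n_2$ samples, and apply **R1** to all of them with radius $\min(\varepsilon,\sigma)$. Here $n_2$ is the least $n\ge n_1$ at which this version of **R1** has error at most $\delta/2$ throughout $\mathscr P_2$.

**Theorem 9 (Performance of R2)** Let $p=2$, and fix a norm and $\varepsilon>0$. For all sufficiently small $\delta$, **R2** has the $(\varepsilon,\delta)$-coverage guarantee, and

$$\sup_{\mathscr P_2}\mathbb E[\tau]\le\frac L{D(\varepsilon/\sigma)}+O(L^{3/4}).$$

If $\varepsilon\le\sigma$, then also $\tau\le(1+o(1))M(\varepsilon,\delta)$ on every sample path.

Since $D>J$, Proposition 1 shows that **R2** improves on every fixed sample size for small $\delta$. By Theorem 2(b), no constant smaller than $1/D(\varepsilon/\sigma)$ holds in all dimensions.

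## 5 NUMERICAL ILLUSTRATION

The values below come from the formulas; no simulation is involved. The last column of Table 1 is the cost of estimating every projection to within $\varepsilon/2$ and then applying the triangle inequality.

Table 1: Samples per unit of $\log(1/\delta)$ as $\delta\to0$, for $p=2$ and $\sigma=1$.

| $\varepsilon$ | Gaussian bound $2/\varepsilon^2$ | **R2** | **R1** | Separate projections |
|---|---|---|---|---|
| 0.1 | 200 | 200.3 | 201.0 | 801.0 |
| 0.5 | 8 | 8.33 | 8.96 | 32.99 |
| 1 | 2 | 2.32 | 2.89 | 8.96 |

For $p=3/2$, we have $c_p^0=3^{-3/4}<0.439$. Taking $Y$ with values $0.1$ and $40$ gives $c_p>0.626$. Hence $A(c_p)/A(c_p^0)=(c_p/c_p^0)^2>2$.

## 6 CONCLUSION

Under a variance bound and for $\varepsilon\le\sigma$, the leading term of the minimax fixed sample size as $\delta\to0$ depends on neither the dimension nor the norm. This fails for every moment order $p\in(1,2)$.

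We have not determined the fixed sample constant for $\varepsilon>\sigma$, the exact sequential constant in a given dimension, or the Euclidean constant for $p<2$. Our algorithms require $\sigma$, and we do not claim that they are computationally efficient. The constants $C_p$ from the proof are large.

## 7 PROOFS

**Proof of Proposition 1** Take $\varepsilon'>\varepsilon$ and a unit vector $x_0$. Put $s'=\sqrt{\sigma^2+\varepsilon'^2}$ and $r'=\varepsilon'/s'$. Let $Q_\pm$ give mass $(1\pm r')/2$ to $s'x_0$ and the rest to $-s'x_0$. These laws belong to $\mathscr P_2$ and have means $\pm\varepsilon'x_0$.

No ball of radius $\varepsilon$ contains both means. So the larger of the two error probabilities is at least

$$\tfrac12\sum\min(Q_+^n,Q_-^n)=\tfrac12(1-r'^2)^{n/2}\,\mathbb E\exp\Big(-\Big|\sum_{k=1}^n\xi_k\Big|\operatorname{artanh}r'\Big).$$

Apply Jensen's inequality, using $\mathbb E|\sum\xi_k|\le\sqrt n$ and $\operatorname{artanh}r'=\operatorname{arsinh}(\varepsilon'/\sigma)\le\varepsilon'/\sigma$. Then let $\varepsilon'\downarrow\varepsilon$. ∎

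**Proof of Theorem 2** Suppose $P,Q_1,\dots,Q_j\in\mathscr P_p$ satisfy $KL(P,Q_i)\le K$, and no ball of radius $\varepsilon$ contains all the means $m_i$ of the $Q_i$. We claim that

$$\liminf_{\delta\to0}N(\varepsilon,\delta)/L\ge1/K.\tag{7}$$

Fix $\eta\in(0,1/2)$ and let $n=\lfloor(1-2\eta)L/K\rfloor$. The events $E_i=\{\tau\le n,\ \|\hat\mu-m_i\|>\varepsilon\}$ cover $\{\tau\le n\}$, and $Q_i(E_i)\le\delta$. Therefore

$$P(E_i)\le\delta e^{(1-\eta)L}+P\Big(\sum_{k=1}^n\log\frac{dP}{dQ_i}(X_k)>(1-\eta)L\Big).$$

The right side does not depend on the algorithm, and it tends to zero by the law of large numbers. Thus $\mathbb E_P[\tau]\ge(1-o(1))n$, and letting $\eta\to0$ proves (7). By scaling, assume $\sigma=1$ in the rest of this proof.

**a)** Use normal laws of unit variance along a unit vector. Give $P$ mean $0$ and $Q_1,Q_2$ means $\pm\varepsilon'$, and let $\varepsilon'\downarrow\varepsilon$.

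**b)** Let $W_\pm$ be the laws on $\{-\cosh a,\cosh a\}$ with means $\pm\sinh a$. Both have variance one, and $KL(W_-,W_+)=2a\tanh a$. Take $P=W_-^{\otimes d}$, and obtain $Q_i$ by replacing the $i$-th factor by $W_+$.

All these laws have identity covariance. The $m_i$ form a regular simplex of circumradius $2\sinh a\,\sqrt{1-1/d}$. Apply (7) and let this radius decrease to $\varepsilon$.

**c)** Fix an admissible $Y$ with $c=\mathbb E\Psi(Y)>0$. Let $y_l$ be its values other than $1$, and let $\pi_l$ be their probabilities. Put $t_l=q\,h(y_l)/(y_l-1)$. By (3),

$$(y_l-1)t_l=p\Psi(y_l)|t_l|^p,\qquad h(y_l)=(p-1)\Psi(y_l)|t_l|^p.$$

Let $\mathbf e_i$ be the coordinate vectors, and let $\gamma>0$ be small. Let $P$ give mass $\pi_l\gamma^p/|t_l|^p$ to $(t_l/\gamma)\mathbf e_i$ for each $i$ and $l$, and the rest to $0$. Obtain $Q_i$ by multiplying the masses on the $i$-th axis by $y_l$ and adjusting the mass at $0$.

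Since $\sum\pi_l\le1$ and $\sum\pi_ly_l\le1$, each of these laws satisfies $\mathbb E|\langle u,X\rangle|^p\le\sum_i|u_i|^p\le1$ for $u\in U$. Also,

$$m_i=\mathbb E_PX+\Delta\mathbf e_i,\qquad\Delta=pc\gamma^{p-1},$$

$$KL(P,Q_i)=\mathbb E_P\,h(dQ_i/dP)=(p-1)c\gamma^p+O(\gamma^{2p})=(1+o(1))\frac{\Delta^q}{A(c)}.$$

The means tend to zero with $\gamma$. So multiplying the vectors by a common factor $1-o(1)$ puts all the laws in $\mathscr P_p$, and leaves the divergences unchanged.

If an $\ell_q$ ball of radius $\rho\le1$ contains every $\mathbf e_i$, each coordinate of its center is at least $1-\rho$. The distance from the center to $\mathbf e_1$ then gives $(d-1)^{1/q}(1-\rho)\le1$. Thus $\rho\ge\rho_d:=1-(d-1)^{-1/q}$.

Choose $\gamma$ so that $\Delta\rho_d=(1+\eta)\varepsilon$, and apply (7). Let $\varepsilon\to0$, then $\eta\to0$, and take the supremum over $Y$. ∎

**Proof of Lemma 3**

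**a) The case $p=2$.** Let $R=\varepsilon/\sigma\le1$ and $J_0=J(R)=-\log g$. Then $r^2\le1/2$, and (4) gives $2/3+2r^2/15\le\alpha\le5/6$. The reciprocal of this lower bound is convex in $r^2$. Checking it at $r^2=0$ and $r^2=1/2$ yields

$$1/\alpha\le(15-7r^2)/8.\tag{8}$$

Hence $F\ge1-r^2/2-1/(2\alpha)\ge(1-r^2)/16\ge1/32$.

Write $F_Z=F(Z,\mathbb EZ^2)$. Let $Y$ be proportional to $1/F_Z$, with $\mathbb EY=1$. Define

$$I=-\mathbb E\log Y\ge0,\qquad\Delta=\mathbb E[YZ],\qquad S^2=\alpha\mathbb E[YZ^2]+(1-\alpha)\mathbb EZ^2.$$

The product $YF_Z$ is constant and so equals its expectation. Therefore

$$\mathbb E\log F_Z=I+\log\big(1-r^2/2-\Delta+S^2/2\big).\tag{9}$$

If $\Delta=0$, the result follows from $1-r^2/2\ge g$. Otherwise put

$$\rho^2=\frac{\Delta^2}{S^2},\qquad w=\frac{\rho^2-r^2}{2(1-r^2)}.$$

Since $\Delta^2\le\mathbb E[YZ^2]$, we have $\rho^2\le1/\alpha$, and (8) gives $w\le15/16$. Since $-\Delta+S^2/2\ge-\rho^2/2$, the argument of the logarithm in (9) is at least $(1-r^2)(1-w)$. It therefore suffices to prove

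$$I-J_0\ge-\log(1-w).\tag{10}$$

For $\theta\in[0,1]$, let $Y_\theta=1-\theta+\theta Y$. Direct integration gives

$$I=\int_0^1\theta\,\mathbb E\frac{(Y-1)^2}{Y_\theta}\,d\theta.$$

Apply the Cauchy–Schwarz inequality to $\Delta=\mathbb E[(Y-1)(Z-\theta\Delta)]$. It gives $I\ge\int_0^1\theta/V(\theta)\,d\theta$, where

$$V(\theta)=\frac{\mathbb E[Y_\theta(Z-\theta\Delta)^2]}{\Delta^2}=\frac1{\rho^2}+\frac{\mathbb E[YZ^2]-\mathbb EZ^2}{\Delta^2}(\theta-\alpha)-\theta^2>0.$$

Let $V_0(\theta)=r^{-2}-\theta^2$. Elementary integration gives

$$\int_0^1\frac{\theta\,d\theta}{V_0}=J_0,\qquad\int_0^1\frac{\theta\,d\theta}{V_0^2}=\frac{r^2R^2}2,\qquad\int_0^1\frac{\theta(\theta-\alpha)\,d\theta}{V_0^2}=0.$$

The last identity is the reason for the choice (4). By Cauchy–Schwarz again,

$$J_0^2\le\int_0^1\frac{\theta\,d\theta}V\int_0^1\frac{\theta V\,d\theta}{V_0^2}\le I\Big[J_0+\frac{R^2}2\Big(\frac{r^2}{\rho^2}-1\Big)\Big].$$

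The bracket equals the second integral, so it is positive. Substituting $\rho^2/r^2=1+2w/R^2$, we obtain

$$I-J_0\ge\frac w{1-\kappa w},\qquad\text{where }\kappa=\frac1{J_0}-\frac2{R^2}\text{ and }1-\kappa w>0.$$

The inequality $\log(1+x)\le x/\sqrt{1+x}$, for $x\ge0$, gives $\kappa\ge2/(1+\sqrt{1+R^2})>4/5$. Hence

$$I-J_0\ge\frac w{1-4w/5}.$$

If $w<0$, then (10) follows from $\log(1+|w|)\ge|w|/(1+|w|/2)$. If $0\le w\le15/16$, then $1-4w/5\le\sqrt{1-w}$, and (10) follows from $-\log(1-w)\le w/\sqrt{1-w}$.

**b) The case $p<2$.** By (3) and (5), for all $y>0$ and all $t$,

$$yF(t,0)\ge1+\log y-t-k_2|t|^p.$$

Choosing $\log y=t+k_2|t|^p$ gives

$$F(t,0)\ge\exp(-t-k_2|t|^p).\tag{11}$$

So $F(\cdot,0)$ is positive. It is also continuous and tends to infinity with $|t|$, so its minimum is positive.

Put $a=1+k_2\mathbb E|Z|^p\ge1$. Then $F(Z,\mathbb E|Z|^p)\ge aF(Z/a,0)$, and (11) gives

$$\mathbb E\log F(Z,\mathbb E|Z|^p)\ge\log a-\frac{a-1}{a^p}\ge\log a-\frac{a-1}a\ge0.$$

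The last inequality is strict when $a>1$. ∎

**Proof of Lemma 4** All constants here can be chosen to depend only on $p$. For $p=2$, this uses $k_1\in[1/3,5/12]$, $k_2\in[1/12,1/6]$ and $F\ge1/32$. In particular, $\log F(t,v)$ is $\Lambda$-Lipschitz in $t$ for some such constant $\Lambda$, uniformly in $v\ge0$.

Take $T^{p-1}\ge\max(1/k_1,1/k_2)$, and let $v=\mathbb EH(Z)$. If $k_2v\ge1$, then $G(Z,v)\ge0\ge\log g$. So assume $k_2v<1$, and define

$$Z_0=Z\mathbf 1\{|Z|\le T\},\qquad\nu=\mathbb E|Z-Z_0|,\qquad Z_1=Z_0-\mathbb EZ_0,\qquad v_1=\mathbb E|Z_1|^p.$$

Then $v=\mathbb E|Z_0|^p+T^{p-1}\nu$ and $|\mathbb EZ_0|\le\nu\le1$. Minkowski's inequality gives $v_1\le\mathbb E|Z_0|^p+C'\nu$, where $C'=p(k_2^{-1/p}+1)^{p-1}$. For large $T$, therefore,

$$v-v_1\ge(T^{p-1}-C')\nu\ge0.$$

We have $F(t,v)\ge F(0,v)$ for $|t|>T$, and $F(Z_0,v)\le2+T+k_1T^p$. Hence

$$G(Z,v)\ge\log F(Z_0,v)\ge\log F(Z_1,v)-\Lambda\nu.$$

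By concavity of the logarithm and Jensen's inequality,

$$\mathbb E\log F(Z_1,v)-\mathbb E\log F(Z_1,v_1)\ge\frac{k_2(v-v_1)}{\mathbb EF(Z_1,v)}\ge\frac{k_2(T^{p-1}-C')\,\nu}{2+k_1/k_2}.$$

For large $T$, the right side is at least $\Lambda\nu$. Lemma 3 applied to $Z_1$ completes the proof. ∎

**Proof of Proposition 5** Suppose a finite subset of $\mathscr C_n$ has a smallest enclosing ball with center $c$ and radius $\rho>\varepsilon$. The maximum distance to this subset is a convex function minimized at $c$, so zero is a subgradient there. This gives points $m_j$ of the subset, vectors $u_j\in U$ and probability weights $w_j$ with

$$\sum_jw_ju_j=0,\qquad\langle u_j,m_j-c\rangle=\rho.$$

Multiply every $u_j$ by $\varepsilon/\rho$. The numbers $a_{ij}=\langle u_i,m_j-c\rangle$ then satisfy $a_{jj}=\varepsilon$ and $|a_{ij}|\le\varepsilon$. Let $\omega_j$ give mass $w_i$ to $(u_i,a_{ij})$. For every $x$,

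$$z_{u_i,a_{ij}}(x-m_j)=\lambda\langle u_i,x-c\rangle.$$

The right side does not depend on $j$, and it has mean zero under the weights $w_i$. Lemma 4 therefore gives

$$\sum_jw_j\,\ell_{u_j,\omega_j}(x-m_j)\ge\log g.$$

Summing over the observations shows that some $m_j$ lies outside $\mathscr C_n$, a contradiction.

Thus the closed $\varepsilon$-balls centered at points of $\mathscr C_n$ have the finite intersection property. By compactness they have a common point, which is an admissible center. If $\mathscr C_n$ is empty, every center is admissible.

The statistic defining $\mathscr C_n$ is continuous in $m$ and in the data. So $\mathscr C_n$ is open, and it suffices to intersect the balls centered at its rational points. Enumerate $\mathbb Q^d$. The shortest vector in the full intersection is the limit of the shortest vectors in the finite intersections, and each of these is measurable. ∎

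**Proof of Theorem 6** Let $Q$ be the law of $X_1$, and let $S=\sup_\varphi\sum_k\varphi(X_k)$. Let $\Pi$ be the probability measure with density proportional to $e^S$ with respect to $Q^n$. Write $\Pi_k$ for the conditional law under $\Pi$ of $X_k$ given $X_1,\dots,X_{k-1}$. Changing one coordinate changes $S$ by at most $\log B$, so $d\Pi_k/dQ\le B$.

*Reduction to a martingale.* The chain rule for relative entropy gives

$$\log\mathbb E_{Q^n}e^S=\mathbb E_\Pi\Big[S-\sum_kKL(\Pi_k,Q)\Big].$$

For every past and every $\varphi\in\Phi$, the entropy inequality gives

$$\int\varphi\,d\Pi_k\le KL(\Pi_k,Q)+\log\int e^\varphi\,dQ\le KL(\Pi_k,Q).$$

Consequently,

$$\log\mathbb E_{Q^n}e^S\le\mathbb E_\Pi\sup_\varphi\sum_k\Big(\varphi(X_k)-\int\varphi\,d\Pi_k\Big).\tag{12}$$

*Symmetrization.* Generate a sample from $\Pi$ as follows. At step $k$, draw $Y_k^+$ and $Y_k^-$ independently from $\Pi_k$, draw a fair sign $\xi_k$, and set $X_k=Y_k^{\xi_k}$. Given the whole sequence $X_1,\dots,X_n$, the discarded point at step $k$ has law $\Pi_k$. By Jensen's inequality and then symmetry, the right side of (12) is at most

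$$\mathbb E\sup_\varphi\sum_k\xi_k\big(\varphi(Y_k^+)-\varphi(Y_k^-)\big)\le2\,\mathbb E\sup_\varphi\sum_k\xi_k\varphi(Y_k^+).\tag{13}$$

*Rejection sampling.* Take an i.i.d. stream $(W_j,\zeta_j)$, where $W_j$ has law $Q$ and $\zeta_j$ is an independent fair sign. At step $k$, read on in the stream, accepting index $j$ with probability $B^{-1}(d\Pi_k/dQ)(W_j)$. At the first acceptance, set $(Y_k^+,\xi_k)=(W_j,\zeta_j)$. Use separate randomness for the acceptance decisions and for $Y_k^-$.

Let $\nu$ be the index of the $n$-th acceptance, so that $\mathbb E\nu=Bn$. The construction never looks at the signs of unaccepted indices. Given everything else, those signs are therefore independent and fair. By Jensen's inequality, adding their terms up to index $n\lceil\nu/n\rceil$ cannot decrease the last expectation in (13).

Split the enlarged sum into blocks of length $n$. The event $\{\nu>in\}$ is independent of block $i+1$. So that expectation is at most

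$$\sum_{i\ge0}\mathbb P(\nu>in)\,\mathfrak R_n(\Phi)=\mathbb E\lceil\nu/n\rceil\,\mathfrak R_n(\Phi)\le(B+1)\,\mathfrak R_n(\Phi).\qquad∎$$

**Proof of Theorems 7 and 8(a)** We use the vector contraction inequality (Maurer 2016). If $\Gamma$ is $\Lambda$-Lipschitz on a subset of the Euclidean plane, then

$$\mathfrak R_n\big(\{\Gamma(\varphi_1,\varphi_2):\varphi_i\in\Phi_i\}\big)\le\sqrt2\,\Lambda\big(\mathfrak R_n(\Phi_1)+\mathfrak R_n(\Phi_2)\big).$$

By symmetrization, the class of functions $z_{u,a}(\cdot-\mu)$ has complexity at most

$$\lambda\,\mathbb E\Big\|\sum_k\xi_k(X_k-\mu)\Big\|+\lambda\varepsilon\sqrt n\le2n\lambda e_n.$$

The functions $H$ and $G$ are Lipschitz, and $G$ is bounded, with constants depending only on $p$. Taking convex combinations does not change $\mathfrak R_n$. So the class of functions $\ell_{u,\omega}(\cdot-\mu)$ has complexity at most a constant times $n\lambda e_n$. By continuity, suprema over this class can be taken over a countable subclass.

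Next we bound the exponential moments, using $e^G\le F$ and $H(t)\le|t|^p$. For $p=2$, we have $\mathbb Ez_{u,\varepsilon}(X-\mu)=r^2$ and $\mathbb Ez_{u,a}(X-\mu)^2\le r^2$. Therefore

$$\mathbb Ee^{\ell_{u,\omega}(X-\mu)}\le1-\frac{r^2}2-r^2+\frac{r^2}2=g^2.$$

For $p<2$, Minkowski's inequality gives

$$\mathbb Ee^{\ell_{u,\omega}(X-\mu)}\le1-\lambda\varepsilon+c_p\lambda^p(\sigma+\varepsilon)^p=1-\lambda\varepsilon/q.$$

In both cases the expectation is at most $ge^{-I}$, where

$$I=J(\varepsilon/\sigma)\quad(p=2),\qquad I=\frac{\lambda\varepsilon}q=\frac1{A(c_p)}\Big(\frac\varepsilon{\sigma+\varepsilon}\Big)^q\quad(p<2).$$

Apply Theorem 6 to the functions $\varphi=\ell_{u,\omega}(\cdot-\mu)-\log g+I$. If **R1** errs, then $\mu\notin\mathscr C_n$, so $\sup_\varphi\sum_k\varphi(X_k)\ge nI$. By Markov's inequality, this has probability at most $\exp(-nI+C_pn\lambda e_n)$. This proves both finite sample bounds.

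By (2), $e_n\to0$ uniformly over $\mathscr P_p$. Hence $\limsup_{\delta\to0}M/L\le1/I$. For $p=2$, Proposition 1 gives the matching lower bound.

Finally, let $p=2$ and $\varepsilon_0=\sigma\sqrt{\delta^{-2/n}-1}$, so that $nJ(\varepsilon_0/\sigma)=L$. If (1) holds with $C=2C_2$, then

$$J(\varepsilon/\sigma)-J(\varepsilon_0/\sigma)=\int_{\varepsilon_0}^\varepsilon\frac{t\,dt}{\sigma^2+t^2}\ge\frac\lambda2(\varepsilon-\varepsilon_0)\ge C_2\lambda e_n.$$

So the right side of (6) is at most $\delta$. ∎

**Proof of Theorem 8(b)** The scalar bound follows the argument of Catoni (2012) and Bhatt et al. (2022). The function

$$\psi(t)=\operatorname{sign}(t)\log(1+|t|+c_p^0|t|^p)$$

is odd, continuous and increasing. Since $(1+c_p^0|t|^p)^2-t^2\ge1$, it satisfies $e^{\psi(t)}\le1+t+c_p^0|t|^p$ for all $t$.

For $\gamma>0$, let $\hat\mu$ solve $\sum_k\psi(\gamma(X_k-\hat\mu))=0$. By Markov's inequality, each of the events $\{\hat\mu>\mu+\varepsilon\}$ and $\{\hat\mu<\mu-\varepsilon\}$ has probability at most

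$$\exp\{-n(\gamma\varepsilon-c_p^0\gamma^p(\sigma+\varepsilon)^p)\}.$$

Optimizing over $\gamma$ gives the stated bound.

Now apply the strict inequality in Lemma 3 to $Z=\pm t$ with equal probabilities. It gives $(1+c_pt^p)^2-t^2>1$ for every $t>0$. For $1<p<2$, the ratio defining $c_p^0$ vanishes at zero and at infinity, so it attains its maximum. Evaluating at a maximizer gives $c_p>c_p^0$. ∎

**Proof of Theorem 9** Constants in this proof depend only on $d$ and $\varepsilon/\sigma$. For $u\in U$, put

$$t_u^\pm(x)=\frac{\langle u,x-\mu\rangle\pm\varepsilon/2}s.$$

These variables have means $\pm\varepsilon/(2s)$ and second moments at most one. By (14) in Section 8,

$$\mathbb Ef(t_u^+(X))\le1,\qquad\mathbb E\log f(t_u^-(X))\ge D(\varepsilon/\sigma).$$

The function $\log f$ is bounded and Lipschitz. By contraction and (2), each of the two classes $\{\log f\circ t_u^\pm:u\in U\}$ has $\mathfrak R_{n_1}=O(\sqrt L)$.

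*Coverage.* Theorem 6 gives $\mathbb P(\mu\notin\mathscr C')\le\exp(-L-L^{3/4}+O(\sqrt L))$, which is at most $\delta/2$ for small $\delta$. The second stage contributes at most $\delta/2$.

*Sample size.* Let

$$W=\sup_{u\in U}\sum_{k=1}^{n_1}\big[\mathbb E\log f(t_u^-(X))-\log f(t_u^-(X_k))\big].$$

Taking $u=0$ shows that $W\ge0$, and symmetrization gives $\mathbb EW=O(\sqrt L)$.

If $\|m-\mu\|>\varepsilon$, some $u\in U$ has $\langle u,m-\mu\rangle=\varepsilon$. For this $u$, the sum in the definition of $\mathscr C'$ equals

$$\sum_k\log f(t_u^-(X_k))\ge L+2L^{3/4}-W.$$

So when $W\le L^{3/4}$, the set $\mathscr C'$ lies in the $\varepsilon$-ball around $\mu$, and **R2** stops at $n_1$. By Markov's inequality, the second stage has probability $O(L^{-1/4})$.

By (2) and (6), $n_2=O(L)$. Hence $\mathbb E[\tau]\le n_1+O(L^{3/4})$. If $\varepsilon\le\sigma$, the same bounds and $D>J$ give $n_2\le(1+o(1))L/J(\varepsilon/\sigma)$, which is $(1+o(1))M(\varepsilon,\delta)$ by Theorem 7. ∎

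## 8 DEFINITION OF $f$

This function gives a dual form of the bound of Nishiyama and Sason (2020) on relative entropy with prescribed means and variances. Write $\varepsilon/\sigma=2\sinh a$, so that $\varepsilon/(2s)=\tanh a$. Define

$$\chi(t)=-2at-\Big(a\coth2a-\frac12\Big)(t^2-1),$$

$$\Theta(t)=\cosh2a-t\sinh2a+\Big(\frac{\cosh2a}2-\frac a{\sinh2a}\Big)(t^2-1).$$

Both coefficients in large parentheses are positive. Direct substitution shows that $\Theta e^{-\chi}$ has value one and derivative zero at $t=\pm1$.

Its derivative is $e^{-\chi}$ times a cubic with positive leading coefficient. By Rolle's theorem, the third root of this cubic lies in $(-1,1)$. So $\pm1$ are global minimizers, and $\Theta\ge e^\chi$ everywhere.

Set $f=\min\{\Theta,\ \max_te^{\chi(t)}\}$. Then $e^\chi\le f\le\Theta$, and $\log f$ is bounded and Lipschitz. Since $\cosh2a-\tanh a\sinh2a=1$, every $Z$ with $\mathbb EZ^2\le1$ satisfies

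$$\mathbb Ef(Z)\le1\ \text{ if }\mathbb EZ=\tanh a,\qquad\mathbb E\log f(Z)\ge2a\tanh a\ \text{ if }\mathbb EZ=-\tanh a.\tag{14}$$
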